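# Instance-Wise Rates for Accelerated Three-Operator Splitting Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sadiev, Condat and Richtárik (2026) introduced four accelerated primal–dual algorithms, ACV-I/II and APDTR-I/II, for minimizing $f(x)+g(x)+h(\mathsf Kx)$. They proved linear convergence for strongly convex $g$ in two cases: $h$ is smooth, or $g$ is smooth and $\mathsf K$ is surjective. The second rate is not optimal. We analyze the same algorithms with constant stepsizes, assuming only that one of $g$ and $h^*$ is strongly convex. For every such instance, we prove upper and lower bounds on the last iterate in terms of the growth of the dual or primal objective. For strongly convex $g$, they determine the number of iterations needed to halve the error at each scale, up to absolute constants and an explicit additive term. In particular, convergence is uniformly linear if and only if the dual objective grows quadratically. In the nonsmooth regime, the complexity drops from $\sqrt{\kappa\chi}+\chi$ to the optimal $\sqrt{\kappa\chi}$, where $\kappa$ and $\chi$ are the condition numbers of $f+g$ and $\mathsf K\mathsf K^*$. This needs no restart, inner loop or change of stepsizes. The results include the classical Chambolle–Pock and Condat–Vũ algorithms. The proofs use a Lyapunov function centered at the past iterates.

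## 1 Introduction

Nesterov's acceleration replaces the condition number in the complexity of gradient descent by its square root, and no first-order method does better in the worst case (Nesterov, 2018). Many problems in learning and signal processing have the composite form

$$\min_x\ f(x)+g(x)+h(\mathsf Kx),\tag{1}$$

where the three functions are convex, $f$ is smooth and $\mathsf K$ is linear. Here both the functions and the operator can be ill conditioned, and one would like a square root for each. Splitting methods such as Chambolle–Pock (CP) (Chambolle and Pock, 2011) and Condat–Vũ (CV) (Condat, 2013; Vũ, 2013) solve (1) using only $\nabla f$, $\mathsf K$, $\mathsf K^*$ and proximal operators.

Sadiev et al. (2026) derived four accelerated splitting methods with stepsizes $\eta_x,\eta_y,\eta_z$, and showed that a Lyapunov function $\Psi_k$ contracts by a factor $\theta$ at every iteration. Let $g$ be $\mu_g$-strongly convex and put $M=\max\{1,1/(\mu_g\eta_x),1/\eta_z\}$. Their Theorems 2 and 3 give, respectively,

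$$\frac1{1-\theta}\asymp M+\frac1{\mu_{h^*}\eta_y}\qquad\text{and}\qquad\frac1{1-\theta}\asymp M+\frac{L_f+L_g}{\lambda\eta_y}+\frac1{\lambda\eta_x\eta_y}.\tag{2}$$

The first bound requires $h^*$ to be $\mu_{h^*}$-strongly convex. The second requires $g$ to be $L_g$-smooth and $\lambda=\lambda_{\min}(\mathsf K\mathsf K^*)>0$. Its last term is at least $\chi=\|\mathsf K\|^2/\lambda$ for all admissible stepsizes, so it is not accelerated. The authors suggest removing it by Chebyshev acceleration. Neither theorem gives a rate when $g$ and $h$ are both nonsmooth, or when $\mu_g=0$.

In this paper we show that one quantity governs all instances with $\mu_g>0$. Let $\nu_Q(r)$ be the quadratic growth modulus of the dual objective $Q$ at distance $r$ from its minimizers. Then the worst-case number $N(r)$ of iterations needed to reduce the error from $r$ to $r/2$ on that instance satisfies

$$\frac1{4\eta_y\nu_Q(r)}-M\ \le\ N(r)\ \le\ \Big\lceil 288M+\frac{144}{\eta_y\nu_Q(r/4)}\Big\rceil .$$

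No smoothness of $g$ or $h$, rank condition or growth condition is assumed. Both iteration counts in (2) follow, without the term $1/(\lambda\eta_x\eta_y)$. We also prove a counterpart for smooth $h$ and $\mu_g=0$.

## 2 Related Work

**Accelerated Primal–Dual Methods.** Lan and Zhou (2018) obtained accelerated gradient methods from CP with a Bregman step on $f^*$, and Sadiev et al. (2026) extended this construction to (1). For smooth $h$ and strongly convex $g$, the optimal complexity is also attained by Driggs et al. (2024). For nonsmooth $h$, write $\kappa=(L_f+L_g)/\mu_g$. The additive term $\chi$ appears in the analyses of PDDY (Salim et al., 2022b; Condat and Richtárik, 2023), of APAPC (Condat et al., 2026), and of the primal–dual hybrid gradient method without restarts (Fercoq, 2023, Proposition 6).

**Optimal Methods for Smooth $f+g$.** The order $\sqrt{\kappa\chi}$ has been reached by algorithms designed for that purpose. Salim et al. (2022a) use a Chebyshev inner loop for affine constraints and give a matching lower bound. Zhu et al. (2023) attain it up to logarithmic factors, and Kovalev and Borodich (2024) treat smooth saddle-point problems by sliding. Closest to our Corollary 2, Li and Grigas (2026) attain it for proximable $h$ and surjective $\mathsf K$ with two new single-loop methods, one for $\chi\lesssim\kappa$ and one for $\chi\gtrsim\kappa$. We do not claim this order as new. We show that ACV and APDTR already achieve it, as one case of a result that covers nonsmooth $g$ and arbitrary $\mathsf K$.

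**Growth Conditions and Restarts.** Error bounds give rates for descent methods (Bolte et al., 2017) and for restarted accelerated methods (Roulet and d'Aspremont, 2020). Fercoq (2023) and Applegate et al. (2023) speed up primal–dual methods by averaging and restarting. The latter also show that the plain method is quadratically slower on bilinear problems, where neither side is strongly convex. For minimization, Aujol et al. (2024) prove that constant momentum gives an accelerated rate under quadratic growth. We know of no earlier two-sided bound, valid on every instance, for the methods studied here.

**Origins of the Proof.** Our starting inequality is of the standard Bregman type (Chambolle and Pock, 2016). Comparing an iterate with geometrically weighted past iterates is the idea behind Zames–Falb multipliers (see Lessard et al., 2016). Our Lyapunov function also draws on Nesterov's estimate sequences and on heavy-ball energies such as those of Aujol et al. (2024).

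### 2.1 Contributions

Our results are listed below; see also Table 1.

- **Two-Sided Bounds on Every Instance.** For $\mu_g>0$, Theorem 1 bounds the last iterate from above and below in terms of the growth of the dual objective. It holds on the whole stepsize range of Sadiev et al. (2026).
- **Optimal Linear Rates without Modification.** Theorem 2 replaces $\mu_{h^*}$ in (2) by the quadratic growth modulus of the dual, and shows that such growth is necessary. This removes the term $\chi$, and also gives new rates for CP and CV.
- **Rates beyond Quadratic Growth.** Corollary 4 gives a complexity bound for a general dual error bound. For Hölderian growth, its dependence on $\|\mathsf K\|$ is optimal (Proposition 1).
- **The Smooth Regime without Strong Convexity.** For smooth $h$, Theorem 3 replaces $\mu_g$ by the growth of the primal objective.

**Table 1.** Complexity for nonsmooth $h$, with $\log(1/\varepsilon)$ omitted. Entries that contain $\kappa$ and $\chi$ require smooth $g$, and either surjective $\mathsf K$ or affine constraints.

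| Algorithm | Further conditions | Complexity |
|---|---|---|
| PDDY (Condat and Richtárik, 2023) | uses $\nabla(f+g)$ | $\kappa+\chi$ |
| APAPC (Condat et al., 2026) | $g=\frac{\mu_g}2\lVert\cdot\rVert^2$ | $\sqrt{\kappa\chi}+\chi$ |
| Salim et al. (2022a) | affine constraints, inner loop | $\sqrt{\kappa\chi}$ |
| Li and Grigas (2026) | uses $\nabla(f+g)$, two algorithms | $\sqrt{\kappa\chi}$ |
| ACV, APDTR (Sadiev et al., 2026) | none | $\sqrt{\kappa\chi}+\chi$ |
| **ACV, APDTR (Corollary 2)** | none | $\sqrt{\kappa\chi}$ |
| **CV, CP (Corollary 3)** | none | $L_f/\mu_g+\sqrt{\kappa\chi}$ |
| **ACV, APDTR (Corollary 1)** | dual growth modulus $\nu$; nonsmooth $g$ and any $\mathsf K$ allowed | $\sqrt{L_f/\mu_g}+\lVert\mathsf K\rVert/\sqrt{\mu_g\nu}$ |

## 3 Problem Setup

Let $f:\mathbb R^{d_x}\to\mathbb R$ be convex with an $L_f$-Lipschitz gradient, where $L_f\ge0$. Let $g$ and $h$ be proper, closed and convex on $\mathbb R^{d_x}$ and $\mathbb R^{d_y}$, and let $\mathsf K:\mathbb R^{d_x}\to\mathbb R^{d_y}$ be linear. The numbers $\mu_g\ge0$ and $\mu_{h^*}\ge0$ are strong convexity constants of $g$ and of the conjugate $h^*$. We write $D_f(z;z')=f(z)-f(z')-\langle\nabla f(z'),z-z'\rangle$.

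The primal and dual objectives are

$$P(x)=f(x)+g(x)+h(\mathsf Kx),\qquad Q(y)=(f+g)^*(-\mathsf K^*y)+h^*(y),$$

with sets of minimizers $\mathcal X^\star$ and $\mathcal Y^\star$. We assume that the system

$$0\in\partial g(x^\star)+\mathsf K^*y^\star+\nabla f(x^\star),\qquad \mathsf Kx^\star\in\partial h^*(y^\star)\tag{3}$$

has a solution. By convex duality, its solution set is then $\mathcal X^\star\times\mathcal Y^\star$, and $\min P=-\min Q$ (Bauschke and Combettes, 2017). After adding a constant to $f$, we have

$$\min P=\min Q=0.$$

**Definition 1.** For $F\in\{P,Q\}$, $t\ge0$ and $r>0$, the *sublevel radius* and the *growth modulus at scale $r$* are

$$\omega_F(t)=\sup\{\operatorname{dist}(u,\arg\min F):F(u)\le t\},\qquad \nu_F(r)=\frac2{r^2}\inf\{F(u):\operatorname{dist}(u,\arg\min F)=r\}.$$

We say that $F$ has *quadratic growth with modulus* $\nu>0$ if $F\ge\frac\nu2\operatorname{dist}(\cdot,\arg\min F)^2$, that is, if $\nu_F(r)\ge\nu$ for all $r$.

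We use the conventions $\inf\emptyset=\infty$, $1/0=\infty$ and $1/\infty=0$. The two notions are related by

$$0<t\le\tfrac12\nu_F(r)r^2\quad\Longrightarrow\quad\omega_F(t)\le r.\tag{4}$$

Indeed, suppose that $F(u)\le t$ and that $u$ is at distance $d>r$ from $\arg\min F$. The segment from $u$ to its projection contains a point at distance $r$. By convexity, its value is at most $rt/d<t$, a contradiction.

### 3.1 The Four Algorithms

For a sequence $(a^k)$ and a sign $s\in\{-1,+1\}$, put $[a]^k_s=a^{k+1}+s(a^{k+1}-a^k)$. Thus $[a]^k_{-1}=a^k$ and $[a]^k_{+1}=2a^{k+1}-a^k$. The algorithms of Sadiev et al. (2026) are

$$\begin{aligned}
x^{k+1}&=\operatorname{prox}_{\eta_xg}\big(x^k-\eta_x\mathsf K^*[y]^k_{s_y}-\eta_x[\nabla f(z)]^k_{s_z}\big),\\
y^{k+1}&=\operatorname{prox}_{\eta_yh^*}\big(y^k+\eta_y\mathsf K[x]^k_{-s_y}\big),\\
z^{k+1}&=\big(z^k+\eta_z[x]^k_{-s_z}\big)/(1+\eta_z).
\end{aligned}\tag{5}$$

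The choices $(s_y,s_z)=(-1,-1),(+1,-1),(-1,+1),(+1,+1)$ give ACV-I, ACV-II, APDTR-I and APDTR-II. The scheme is explicit: a variable with sign $+1$ is updated before $x$, and one with sign $-1$ after $x$.

All our results hold for the four choices. We assume throughout that the stepsizes are positive and satisfy

$$\tau:=\tau_y+\tau_z\le1,\qquad\text{where }\ \tau_y=\|\mathsf K\|^2\eta_x\eta_y,\quad\tau_z=L_f\eta_x\eta_z.\tag{6}$$

### 3.2 Lyapunov Functions

Write $v=(y,z)$, $w=(x,v)$, $v^\star=(y^\star,x^\star)$ and $w^\star=(x^\star,v^\star)$. Define

$$A(x,x')=\frac{\|x-x'\|^2}{2\eta_x},\qquad B(v,v')=\frac{\|y-y'\|^2}{2\eta_y}+\frac{D_f(z;z')}{\eta_z},\qquad p(v)=s_y\mathsf K^*y+s_z\nabla f(z),$$

$$\Psi(w;w')=A(x,x')+B(v,v')+\langle p(v)-p(v'),x-x'\rangle,\qquad\Psi_k=\inf_{(x^\star,y^\star)\in\mathcal X^\star\times\mathcal Y^\star}\Psi(w^k;w^\star).$$

When the solution is unique, $\Psi_k$ is the Lyapunov function of Sadiev et al. (2026). We use it to measure the error. It is nonincreasing, and $\Psi$ lies between $(1-\sqrt\tau)(A+B)$ and $(1+\sqrt\tau)(A+B)$; see Lemmas 3 and 6.

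The proofs need a second function. For $x\in\operatorname{dom}g$ and $v\in\mathcal V=\operatorname{dom}h^*\times\mathbb R^{d_x}$, let

$$\mathcal L(x,v)=g(x)+\langle y,\mathsf Kx\rangle-h^*(y)+f(x)-D_f(x;z).$$

When $\mu_g>0$, we work with

$$V_k=\sup_{x\in\operatorname{dom}g}\ \mathbb E_k\big[\Psi(w^k;(x,v))-T\mathcal L(x,v)\big].\tag{7}$$

Here $\mathbb E_k$ averages $v$ over $v^\star,v^1,\dots,v^k$, with geometric weights of memory length $T$. The function $V_k$ bounds both the dual objective at the average $\bar y^k=\mathbb E_k[y]$ and, essentially, the distance from $y^k$ to $\bar y^k$. Its decrease is proportional to the spread of the recent iterates. The averages appear only in the analysis and are never computed.

## 4 Convergence Guarantees for Strongly Convex $g$

In this section $\mu_g>0$, so $x^\star$ is unique. Recall that $M=\max\{1,1/(\mu_g\eta_x),1/\eta_z\}$.

### 4.1 Arbitrary Instances

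Our main result makes no further assumption on $g$, $h$ or $\mathsf K$.

**Theorem 1.** *Suppose that $\mu_g>0$ and that (6) holds.*

*(i) For every starting point and every $N\ge1$,*

$$\Psi_N\le\frac{36M}N\Psi_0+\frac1{\eta_y}\,\omega_Q\Big(\frac{9\Psi_0}N\Big)^2.$$

*(ii) If $w^0=(x^\star,y^0,x^\star)$ with $Q(y^0)<\infty$, then $\Psi_0=\operatorname{dist}(y^0,\mathcal Y^\star)^2/(2\eta_y)$ and, for every $N\ge1$,*

$$\sqrt{\Psi_N}\ge\sqrt{\Psi_0}-\sqrt{(N+M)\,Q(y^0)}.$$

*(iii) For $r>0$, let $N(r)\in\{1,2,\dots,\infty\}$ be the least $N$ such that every run with $2\eta_y\Psi_0\le r^2$ satisfies $2\eta_y\Psi_N\le(r/2)^2$. Then*

$$\frac1{4\eta_y\nu_Q(r)}-M\ \le\ N(r)\ \le\ \Big\lceil288M+\frac{144}{\eta_y\nu_Q(r/4)}\Big\rceil.$$

The proof is given in Appendix B.2.

The term $M$ cannot be dropped from the upper bound. Take $\mathsf K=0$, $h=0$ and $y^0=0$. If $f=0$ and $g=\frac{\mu_g}2\|\cdot\|^2$, then $\Psi_k=(1+\mu_g\eta_x)^{-2k}\Psi_0$. If $g$ is the indicator of $\{0\}$, $f=\frac{L_f}2\|\cdot\|^2$ and $x^0=0$, then $\Psi_k=(1+\eta_z)^{-2k}\Psi_0$.

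### 4.2 Linear Convergence

Under quadratic growth, the same Lyapunov function gives a linear rate with smaller constants.

**Theorem 2.** *Suppose that $\mu_g>0$ and that (6) holds. If $Q$ has quadratic growth with modulus $\nu$, then for every starting point and every $k\ge0$,*

$$\Psi_k\le6\,\theta^k\Psi_0,\qquad\theta=\max\Big\{\frac{18}{19},\ \frac{18}{18+\mu_g\eta_x},\ \frac{18}{18+\nu\eta_y},\ \frac2{2+\eta_z}\Big\}.$$

*Conversely, if some $N$ satisfies $\Psi_N\le\Psi_0/4$ for all starting points, then $Q$ has quadratic growth with modulus $1/(4\eta_y(N+M))$.*

The proof is given in Appendix B.3. We next choose the stepsizes.

**Corollary 1.** *Suppose that $\mu_g>0$ and that $Q$ has quadratic growth with modulus $\nu$. Let*

$$\eta_x=\frac1{\mu_g\Gamma},\qquad\eta_y=\frac1{\nu\Gamma},\qquad\eta_z=\frac1\Gamma,\qquad\text{where }\ \Gamma=1+\sqrt{\frac{L_f}{\mu_g}}+\frac{\|\mathsf K\|}{\sqrt{\mu_g\nu}}.$$

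*Then $\Psi_k\le\varepsilon\Psi_0$ for all $k\ge19\,\Gamma\log(6/\varepsilon)$.*

For smooth $h$ one may take $\nu=\mu_{h^*}$, which recovers the optimal complexity of Sadiev et al. (2026, Corollary 2).

### 4.3 Nonsmooth Regime and Linearly Constrained Case

The next lemma gives explicit values of $\nu$. It requires $g$ to be smooth only along a subspace.

**Lemma 1.** *Let $\mathcal S\subseteq\mathbb R^{d_x}$ be a subspace with orthogonal projector $\Pi$. Suppose that the restriction of $g$ to $x^\star+\mathcal S$ is finite and $L_g$-smooth, with $L_g>0$. Then for every $y$ and every $y^\star\in\mathcal Y^\star$,*

$$Q(y)\ge\frac{\mu_{h^*}}2\|y-y^\star\|^2+\frac{\|\Pi\mathsf K^*(y-y^\star)\|^2}{2(L_f+L_g)}.$$

For example, let $g(x_1,x_2)=g_1(x_1)+g_2(x_2)$ and $\mathsf K=(\mathsf K_1\ \ \mathsf K_2)$, with $g_1$ smooth and $\mathsf K_1$ surjective. Then Corollary 1 applies with $\nu=\lambda_{\min}(\mathsf K_1\mathsf K_1^*)/(L_f+L_{g_1})$, even if $g_2$ and $h$ are both nonsmooth. The choice $\mathcal S=\mathbb R^{d_x}$ gives the following result.

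**Corollary 2.** *Let $L_f>0$, and let $g$ be $L_g$-smooth and $\mu_g$-strongly convex with $\mu_g>0$. Assume one of the following:*

- *$h$ is arbitrary and $\lambda=\lambda_{\min}(\mathsf K\mathsf K^*)>0$;*
- *$\mathsf K\ne0$, $h$ is the indicator of a point $b\in\operatorname{ran}\mathsf K$, and $\lambda$ is the smallest positive eigenvalue of $\mathsf K\mathsf K^*$.*

*Put $\kappa=(L_f+L_g)/\mu_g$ and $\chi=\|\mathsf K\|^2/\lambda$, and let*

$$\eta_x=\frac1{\mu_g\sqrt{\kappa\chi}},\qquad\eta_y=\frac1{8\|\mathsf K\|^2\eta_x},\qquad\eta_z=\frac1{8L_f\eta_x}.$$

*Then $\Psi_k\le\varepsilon\Psi_0$ for all $k\ge145\sqrt{\kappa\chi}\,\log(6/\varepsilon)$.*

These are exactly the stepsizes of Sadiev et al. (2026, Corollaries 3 and 4), whose bound is $\mathcal O((\sqrt{\kappa\chi}+\chi)\log(1/\varepsilon))$. Our bound matches the lower bounds of Salim et al. (2022a) and Li and Grigas (2026). Those hold already for affine constraints and $g=\frac{\mu_g}2\|\cdot\|^2$.

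**Remark 1.** No one-step contraction of $\Psi_k$ can give Corollary 2, so a prefactor larger than 1 is necessary. Take $f=0$, $g=\frac{\mu_g}2\|\cdot\|^2$, $h^*=0$ and a diagonal $\mathsf K$ whose smallest entry is $\sqrt\lambda$. Run ACV-I from $x^0=0$, with $y^0$ supported on the corresponding coordinate. Put $c=\lambda\eta_x\eta_y\le1/\chi$ and suppose $\chi\ge2$. Then $\|y^1\|\ge(1-2c)\|y^0\|$, and minimizing $\Psi$ over the primal coordinate gives

$$\Psi_1\ge(1-c)\frac{\|y^1\|^2}{2\eta_y}\ge\Big(1-\frac5\chi\Big)\Psi_0.$$

As Sadiev et al. (2026) observe, ACV with $\eta_z=1$ and $z^0=x^0$ has $z^k=x^k$ and coincides with CV. For $f=0$ it is CP. Theorems 1 and 2 therefore apply to these two algorithms.

**Corollary 3.** *Suppose that $\mu_g>0$ and that $Q$ has quadratic growth with modulus $\nu$. Let $\Gamma'=1+L_f/\mu_g+\|\mathsf K\|/\sqrt{\mu_g\nu}$. Then both forms of CV, with $\eta_x=1/(\mu_g\Gamma')$ and $\eta_y=1/(\nu\Gamma')$, satisfy $\Psi_k\le\varepsilon\Psi_0$ for all $k\ge19\,\Gamma'\log(6/\varepsilon)$. In the two cases of Corollary 2, with $L_f=0$ also allowed, one may take $\Gamma'=1+L_f/\mu_g+\sqrt{\kappa\chi}$.*

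Lemma 1 and Corollaries 1–3 are proved in Appendix B.4.

### 4.4 Beyond Quadratic Growth

If $\nu_Q(r)\to0$ as $r\to0$, the best stepsizes depend on the scale. We can then apply Theorem 1 in stages. Each stage starts from the last iterate of the previous one, and only the stepsizes change.

**Corollary 4.** *Let $\mu_g>0$ and $\varepsilon_0>0$. Let $\hat\omega:(0,\varepsilon_0]\to(0,\infty)$ satisfy $\hat\omega\ge\omega_Q$ and $\hat\omega(t/2)\ge\hat\omega(t)/2$. Suppose that*

$$\tfrac{\mu_g}2\|x^0-x^\star\|^2+D_f(z^0;x^\star)\le\tfrac{\varepsilon_0}2,\qquad\operatorname{dist}(y^0,\mathcal Y^\star)\le4\hat\omega(\varepsilon_0).$$

*For $j\ge0$, put*

$$\varepsilon_j=2^{-j}\varepsilon_0,\qquad\nu_j=\frac{\varepsilon_j}{16\,\hat\omega(\varepsilon_j)^2},\qquad\Gamma_j=2\Big(1+\sqrt{\frac{L_f}{\mu_g}}+\frac{\|\mathsf K\|}{\sqrt{\mu_g\nu_j}}\Big).$$

*In stage $j$, run $\lceil864\,\Gamma_j\rceil$ iterations of (5) with $\eta_x=1/(\mu_g\Gamma_j)$, $\eta_y=1/(\nu_j\Gamma_j)$ and $\eta_z=1/\Gamma_j$. After $J$ stages, the current iterate satisfies $\frac{\mu_g}2\|x-x^\star\|^2\le\varepsilon_J$ and $\operatorname{dist}(y,\mathcal Y^\star)\le6\hat\omega(\varepsilon_J)$. The total number of iterations is*

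$$\mathcal O\bigg(\Big(1+\sqrt{\frac{L_f}{\mu_g}}\Big)J+\frac{\|\mathsf K\|}{\sqrt{\mu_g}}\sum_{j<J}\frac{\hat\omega(\varepsilon_j)}{\sqrt{\varepsilon_j}}\bigg).$$

Consider Hölderian growth, $Q\ge\gamma\operatorname{dist}(\cdot,\mathcal Y^\star)^q$ with $q>2$. It holds, for instance, when $\nabla h$ is Hölder continuous with exponent $1/(q-1)$. With $\hat\omega(t)=(t/\gamma)^{1/q}$ the sum is geometric. For small $\delta$, we obtain $\operatorname{dist}(y,\mathcal Y^\star)\le\delta$ after

$$\mathcal O_q\bigg(\Big(1+\sqrt{\frac{L_f}{\mu_g}}\Big)\log\frac{\varepsilon_0}{\gamma\delta^q}+\frac{\|\mathsf K\|}{\sqrt{\mu_g\gamma\,\delta^{q-2}}}\bigg)\tag{8}$$

iterations. The second term is optimal among *span methods*. These start from zero and form new vectors by linear combinations, $\nabla f$, products with $\mathsf K$ and $\mathsf K^*$, and proximal operators of $g$ and $h^*$ with arbitrary stepsizes.

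**Proposition 1.** *Let $q>2$ and $\mu_g,\gamma,\sigma,\delta>0$, and suppose that $n=\big\lfloor\sigma/\sqrt{8q\mu_g\gamma(6\delta)^{q-2}}\big\rfloor\ge2$. There is an instance with constant $f$, $\mu_g$-strongly convex $g$, $\|\mathsf K\|\le\sigma$ and $Q\ge\gamma\operatorname{dist}(\cdot,\mathcal Y^\star)^q$ on which every span method needs more than $n/2-1$ products with $\mathsf K$ to find $y$ with $\operatorname{dist}(y,\mathcal Y^\star)\le\delta$.*

Corollary 4 and Proposition 1 are proved in Appendices B.5 and B.6.

## 5 Convergence Guarantees in the Smooth Regime

We now let $h$ be smooth and allow $\mu_g=0$. The primal solution need not be unique.

**Theorem 3.** *Suppose that $\mu_{h^*}>0$ and that (6) holds. Put $M'=\max\{1,1/(\mu_{h^*}\eta_y),1/\eta_z\}$. For any $x^\star\in\mathcal X^\star$, let*

$$E_0=\frac{\|x^0-x^\star\|^2}{2\eta_x}+\frac{\|y^0-y^\star\|^2}{2\eta_y}+\frac{L_f\|z^0-x^\star\|^2}{2\eta_z}.$$

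*(i) For every starting point and every $N\ge1$,*

$$\Psi_N\le\frac{170M'}NE_0+\frac1{\eta_x}\,\omega_P\Big(\frac{22E_0}N\Big)^2.$$

*(ii) If $w^0=(x^0,y^\star,x^\star)$ with $x^0\in\operatorname{dom}g$, then $\Psi_0=\operatorname{dist}(x^0,\mathcal X^\star)^2/(2\eta_x)$ and, for every $N\ge1$,*

$$\sqrt{\Psi_N}\ge\sqrt{\Psi_0}-\sqrt{N\,P(x^0)}.$$

*(iii) If $P$ has quadratic growth with modulus $\mu$, then for every starting point and every $k\ge0$,*

$$\Psi_k\le9\,\theta^kE_0,\qquad\theta=\frac{40}{40+\min\{1,\ \mu\eta_x,\ \mu_{h^*}\eta_y,\ \eta_z\}}.$$

The proof is given in Appendix C.

In case (iii), take the stepsizes of Corollary 1 with $(\mu,\mu_{h^*})$ in place of $(\mu_g,\nu)$. Then $\Psi_k\le\varepsilon E_0$ after

$$\mathcal O\bigg(\Big(1+\sqrt{\frac{L_f}\mu}+\frac{\|\mathsf K\|}{\sqrt{\mu\mu_{h^*}}}\Big)\log\frac9\varepsilon\bigg)$$

iterations. So the optimal complexity of Sadiev et al. (2026) in the smooth regime does not need strong convexity of $g$ or $f$. This is a primal–dual counterpart of the result of Aujol et al. (2024), whose method would access $h$ through its gradient.

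## 6 Conclusion and Future Work

When one of $g$ and $h^*$ is strongly convex, the speed of ACV and APDTR is governed by the growth of the objective on the other side. We proved this by upper and lower bounds that hold on every instance. In particular, the non-accelerated term in the known nonsmooth rate comes from requiring a contraction at every step. The algorithms themselves attain the optimal rate.

We have not optimized the constants, and our stepsize choices require a bound on the growth. Choosing the stepsizes adaptively is a natural next step. Lemma 5 below uses no Euclidean structure, so it may also apply to other Bregman geometries and to randomized updates.

# Appendix

## A Auxiliary Lemmas

We use the three-point identity and two standard inequalities for smooth convex functions (Nesterov, 2018):

$$D_f(a;c)-D_f(b;c)-D_f(a;b)=\langle\nabla f(b)-\nabla f(c),a-b\rangle,\tag{9}$$

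$$\|\nabla f(a)-\nabla f(b)\|^2\le2L_fD_f(a;b),\qquad D_f(a;b)\le\tfrac{L_f}2\|a-b\|^2.\tag{10}$$

**Lemma 2.** *Let $c>0$, and let $\phi\ge0$ be the sum of $c\|\cdot\|^2$ and an affine function. Then for all $u,u'$,*

$$\phi(u)\le2\phi(u')+2c\|u-u'\|^2,\qquad\sqrt c\,\|u-u'\|\le\sqrt{\phi(u)}+\sqrt{\phi(u')}.$$

*Proof.* Write $\phi(u)=c\|u-u_0\|^2+m$ with $m\ge0$, and use the triangle inequality. ∎

**Lemma 3.** *For all $w=(x,v)$, $w'=(x',v')$ and $x''$,*

$$\tfrac{\eta_x}2\|p(v)-p(v')\|^2\le\tau B(v,v'),\tag{11}$$

$$|\Psi(w;w')-A(x,x')-B(v,v')|\le\sqrt\tau\,\big(A(x,x')+B(v,v')\big),\tag{12}$$

$$\Psi(w;(x'',v'))\le2\Psi(w;(x',v'))+2A(x',x'').\tag{13}$$

*In particular, $0\le\Psi\le2(A+B)$.*

*Proof.* By (10) and the Cauchy–Schwarz inequality,

$$\sqrt{\tfrac{\eta_x}2}\,\|p(v)-p(v')\|\le\sqrt{\tau_y}\sqrt{\frac{\|y-y'\|^2}{2\eta_y}}+\sqrt{\tau_z}\sqrt{\frac{D_f(z;z')}{\eta_z}}\le\sqrt{\tau B(v,v')}.$$

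This is (11). The cross term of $\Psi$ is therefore at most $2\sqrt{\tau AB}$ in absolute value, which gives (12). Inequality (13) is Lemma 2 applied to $\Psi(w;(\cdot,v'))$. ∎

**Lemma 4.** *Let $(x^\star,y^\star)$ solve (3). For all $x\in\operatorname{dom}g$ and $v\in\mathcal V$,*

$$\mathcal L(x,v^\star)\ge\tfrac{\mu_g}2\|x-x^\star\|^2,\qquad-\mathcal L(x^\star,v)\ge\tfrac{\mu_{h^*}}2\|y-y^\star\|^2+D_f(x^\star;z).\tag{14}$$

*If $\mathbb E$ denotes a finite convex combination over $v\in\mathcal V$, or over $x\in\operatorname{dom}g$, then respectively*

$$\sup_{x\in\operatorname{dom}g}\mathbb E[-\mathcal L(x,v)]\ge Q(\mathbb E[y]),\qquad\sup_{v\in\mathcal V}\mathbb E[\mathcal L(x,v)]\ge P(\mathbb E[x]).\tag{15}$$

*Proof.* The function $\mathcal L(\cdot,v)$ is $g$ plus an affine function with slope $\mathsf K^*y+\nabla f(z)$. By (3), $x^\star$ minimizes $\mathcal L(\cdot,v^\star)$, and $y^\star$ minimizes $h^*-\langle\cdot,\mathsf Kx^\star\rangle$. Also $\mathcal L(x^\star,v^\star)=P(x^\star)=0$. Strong convexity now gives (14).

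For the first part of (15), drop $D_f\ge0$, apply Jensen's inequality to $h^*$ and maximize over $x$. For the second, use the convexity of $\mathcal L(\cdot,v)$ and the identity $\sup_v\mathcal L(x,v)=P(x)$. ∎

The next lemma is the main step. We state it abstractly because it is used twice, with the roles of $x$ and $v$ exchanged.

**Lemma 5 (Averaging over past iterates).** *Let $\mathcal A,\mathcal B$ be sets, let $(\xi^k,\zeta^k)\in\mathcal A\times\mathcal B$ for $k\ge1$, and let $T>0$. Let $\ell:\mathcal A\times\mathcal B\to\mathbb R$, $\psi_k:\mathcal A\times\mathcal B\to[0,\infty)$ and $e_k:\mathcal B\to[0,\infty)$. Put $\Delta_k=\psi_{k+1}-\psi_k$, and assume the following for every $k\ge0$.*

*(H1) For all $\xi$ and $\zeta$,*

$$\Delta_k(\xi,\zeta)+\tfrac1T\psi_{k+1}(\xi,\zeta^{k+1})-\ell(\xi,\zeta^{k+1})\le-\ell(\xi^{k+1},\zeta)-e_{k+1}(\zeta).$$

*(H2) $\Delta_k$ is the sum of a function of $\xi$ and a function of $\zeta$.*

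*Fix $\zeta^\circ\in\mathcal B$, and $\xi^\star\in\mathcal A$ with $\ell(\xi^\star,\cdot)\le0$. Define averages of functions $\phi$ on $\mathcal B$ by*

$$\mathbb E_0\phi=\phi(\zeta^\circ),\qquad\big(1+\tfrac1T\big)\mathbb E_{k+1}\phi=\mathbb E_k\phi+\tfrac1T\phi(\zeta^{k+1}),$$

*and set*

$$H_k(\xi)=\mathbb E_k[\psi_k(\xi,\cdot)-T\ell(\xi,\cdot)],\quad V_k=\sup_\xi H_k(\xi),\quad R_k=\mathbb E_k\psi_k(\xi^\star,\cdot),\quad U_k=V_k-R_k.$$

*If $V_0<\infty$, then $0\le R_k\le V_k<\infty$ for all $k$. Moreover, for every $k\ge0$ and $\zeta\in\mathcal B$,*

$$V_{k+1}\le V_k-\tfrac1{T+1}\mathbb E_k\psi_k(\xi^{k+1},\cdot),\tag{16}$$

$$\big(1+\tfrac1T\big)U_{k+1}+\psi_{k+1}(\xi^\star,\zeta)+\tfrac1T\psi_{k+1}(\xi^\star,\zeta^{k+1})+\ell(\xi^{k+1},\zeta)+e_{k+1}(\zeta)\le U_k+\psi_k(\xi^\star,\zeta).\tag{17}$$

*Proof.* Since $\ell(\xi^\star,\cdot)\le0$, we have $V_k\ge H_k(\xi^\star)\ge R_k\ge0$. The recursion for $\mathbb E_k$ gives the identities

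$$\big(1+\tfrac1T\big)H_{k+1}(\xi)-H_k(\xi)=\mathbb E_k\Delta_k(\xi,\cdot)+\tfrac1T\psi_{k+1}(\xi,\zeta^{k+1})-\ell(\xi,\zeta^{k+1}),\tag{18}$$

$$\big(1+\tfrac1T\big)R_{k+1}-R_k=\mathbb E_k\Delta_k(\xi^\star,\cdot)+\tfrac1T\psi_{k+1}(\xi^\star,\zeta^{k+1}).\tag{19}$$

Averaging (H1) over $\zeta$ shows that the right-hand side of (18) is at most

$$-\mathbb E_k\ell(\xi^{k+1},\cdot)=\tfrac1T\Big(H_k(\xi^{k+1})-\mathbb E_k\psi_k(\xi^{k+1},\cdot)\Big).$$

Both $H_k(\xi)$ and $H_k(\xi^{k+1})$ are at most $V_k$, so

$$\big(1+\tfrac1T\big)H_{k+1}(\xi)\le\big(1+\tfrac1T\big)V_k-\tfrac1T\mathbb E_k\psi_k(\xi^{k+1},\cdot).$$

Taking the supremum over $\xi$ proves (16). By induction, every $V_k$ is finite.

By (H2), the difference $\Delta_k(\xi,\cdot)-\Delta_k(\xi^\star,\cdot)$ is constant on $\mathcal B$. Its average therefore equals its value at $\zeta$. Subtract (19) from (18) and apply (H1) at $(\xi,\zeta)$ to get

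$$\begin{aligned}&\big(1+\tfrac1T\big)\big(H_{k+1}(\xi)-R_{k+1}\big)-\big(H_k(\xi)-R_k\big)\\&\qquad\le-\ell(\xi^{k+1},\zeta)-e_{k+1}(\zeta)-\Delta_k(\xi^\star,\zeta)-\tfrac1T\psi_{k+1}(\xi^\star,\zeta^{k+1}).\end{aligned}$$

Using $H_k(\xi)\le V_k$ and taking the supremum over $\xi$ proves (17). ∎

## B Additional Proofs of Section 4

### B.1 Descent Lemmas

The first lemma holds for all $\mu_g,\mu_{h^*}\ge0$. Its special case (21) is due to Sadiev et al. (2026). We need it at an arbitrary comparison point.

**Lemma 6.** *For every $k\ge0$ and every $w=(x,v)\in\operatorname{dom}g\times\mathcal V$,*

$$\begin{aligned}\Psi(w^k;w)-\Psi(w^{k+1};w)\ge{}&\mathcal L(x^{k+1},v)-\mathcal L(x,v^{k+1})\\&+\tfrac{\mu_g}2\|x^{k+1}-x\|^2+\tfrac{\mu_{h^*}}2\|y^{k+1}-y\|^2+D_f(z^{k+1};z).\end{aligned}\tag{20}$$

*The left-hand side is the sum of a function of $x$ and a function of $v$. For every solution of (3),*

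$$\Psi(w^{k+1};w^\star)+\mu_g\|x^{k+1}-x^\star\|^2+\mu_{h^*}\|y^{k+1}-y^\star\|^2+D_f(z^{k+1};x^\star)\le\Psi(w^k;w^\star).\tag{21}$$

*In particular, $\Psi_k$ is nonincreasing.*

*Proof.* Write $+$ for the index $k+1$. Expanding the squares and the cross term, and using (9), gives

$$\Psi(w^k;w)-\Psi(w^+;w)-\Psi(w^k;w^+)=\langle\rho_x,x^+-x\rangle+\langle\rho_y,y^+-y\rangle+\langle\rho_z,\nabla f(z^+)-\nabla f(z)\rangle,$$

where, by the updates (5),

$$\begin{aligned}
\rho_x&:=\tfrac1{\eta_x}(x^k-x^+)+p(v^k)-p(v^+)\ \in\ \partial g(x^+)+\mathsf K^*y^++\nabla f(z^+),\\
\rho_y&:=\tfrac1{\eta_y}(y^k-y^+)+s_y\mathsf K(x^k-x^+)\ \in\ \partial h^*(y^+)-\mathsf Kx^+,\\
\rho_z&:=\tfrac1{\eta_z}(z^k-z^+)+s_z(x^k-x^+)\ =\ z^+-x^+.
\end{aligned}$$

The subgradient inequalities and (9) yield

$$\begin{aligned}
\langle\rho_x,x^+-x\rangle&\ge\mathcal L(x^+,v^+)-\mathcal L(x,v^+)+\tfrac{\mu_g}2\|x^+-x\|^2,\\
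\langle\rho_y,y^+-y\rangle&\ge h^*(y^+)-h^*(y)+\langle y-y^+,\mathsf Kx^+\rangle+\tfrac{\mu_{h^*}}2\|y^+-y\|^2,\\
\langle\rho_z,\nabla f(z^+)-\nabla f(z)\rangle&=D_f(x^+;z^+)-D_f(x^+;z)+D_f(z^+;z).
\end{aligned}$$

The last two right-hand sides add up to

$$\mathcal L(x^+,v)-\mathcal L(x^+,v^+)+\tfrac{\mu_{h^*}}2\|y^+-y\|^2+D_f(z^+;z).$$

Summing and using $\Psi(w^k;w^+)\ge0$ proves (20).

The only term of $\Psi(w^k;w)$ that involves both $x$ and $v$ is $\langle p(v),x\rangle$. It does not depend on $k$, so it cancels in the difference. Finally, (21) follows from (20) and (14). ∎

For the rest of Appendix B, let $\mu_g>0$, and write $A_k=A(x^k,x^\star)$ and $D_k=D_f(z^k;x^\star)$. The infimum defining $\Psi_k$ is attained, since $x^\star$ is unique and $\Psi(w^k;w^\star)$ is a coercive quadratic in $y^\star$.

Fix $T\ge\max\{2,2/(\mu_g\eta_x)\}$, so that

$$\tfrac{\mu_g}2\|x-x'\|^2\ge\tfrac2TA(x,x').\tag{22}$$

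We apply Lemma 5 with $\xi=x\in\operatorname{dom}g$, $\zeta=v\in\mathcal V$ and

$$\ell=\mathcal L,\qquad\psi_k=\Psi(w^k;\cdot),\qquad e_k(v)=D_f(z^k;z),\qquad\xi^\star=x^\star.$$

For $\zeta^\circ$ we take the point $v^\star$ that attains $\Psi_0$. Since $\psi_k(x,v^k)=A(x^k,x)$, hypotheses (H1) and (H2) follow from Lemma 6 and (22). Also $\ell(x^\star,\cdot)\le0$ by (14). The resulting $V_k$ is the function (7).

**Lemma 7.** *Define*

$$\Lambda_k=2V_k+U_k+\Psi_k-\frac{R_k}{T+1},\qquad G_k=\frac{V_k}{T+1}+\frac{A_k}T+D_k.$$

*Then $\Lambda_0\le6\Psi_0$ and, for every $k\ge0$,*

$$\Psi_k\le\Lambda_k\le3V_k+\Psi_k,\qquad\Lambda_{k+1}+G_{k+1}\le\Lambda_k.$$

*Proof.* By (13), (14) and (22),

$$H_0(x)=\Psi(w^0;(x,v^\star))-T\mathcal L(x,v^\star)\le2\Psi_0+2A(x,x^\star)-2A(x,x^\star).$$

Thus $V_0\le2\Psi_0$, and Lemma 5 applies. Since $R_0=\Psi_0$, we get $\Lambda_0\le3V_0\le6\Psi_0$. The two-sided bound on $\Lambda_k$ follows from $0\le R_k\le V_k$.

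By (13), $R_k\le2\mathbb E_k\psi_k(x^{k+1},\cdot)+2A_{k+1}$. Hence (16) gives

$$2V_{k+1}\le2V_k-\frac{R_k}{T+1}+\frac2TA_{k+1}.$$

Next, apply (17) at the point $v^\star$ that attains $\Psi_k$. We have $\psi_{k+1}(x^\star,v^\star)\ge\Psi_{k+1}$, and $\mathcal L(x^{k+1},v^\star)\ge\frac2TA_{k+1}$ by (14) and (22). Therefore

$$U_{k+1}+\Psi_{k+1}+\frac{U_{k+1}}T+\frac3TA_{k+1}+D_{k+1}\le U_k+\Psi_k.$$

Adding the last two inequalities gives

$$\Lambda_{k+1}+\frac{R_{k+1}}{T+1}+\frac{U_{k+1}}T+\frac{A_{k+1}}T+D_{k+1}\le\Lambda_k.$$

The claim follows because $U_{k+1}\ge0$ and $R_{k+1}+U_{k+1}=V_{k+1}$. ∎

To pass from $V_k$ back to $\Psi_k$, we split $\Psi(w^k;(x^\star,y,z))=Y_k(y)+Z_k(z)$, where

$$\begin{aligned}
Y_k(y)&=(1-\tau_z)A_k+\tfrac1{2\eta_y}\|y^k-y\|^2+s_y\langle y^k-y,\mathsf K(x^k-x^\star)\rangle,\\
Z_k(z)&=\tau_zA_k+\tfrac1{\eta_z}D_f(z^k;z)+s_z\langle\nabla f(z^k)-\nabla f(z),x^k-x^\star\rangle.
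\end{aligned}$$

By Young's inequality and (10), the two inner products are bounded in absolute value by $\tau_yA_k+\frac1{2\eta_y}\|y^k-y\|^2$ and $\tau_zA_k+\frac1{\eta_z}D_f(z^k;z)$, respectively. With (6), this gives

$$Y_k\ge0,\qquad Z_k\ge0,\qquad Z_k(x^\star)\le2A_k+\tfrac2{\eta_z}D_k.\tag{23}$$

**Lemma 8.** *The point $\bar y^k=\mathbb E_k[y]$ satisfies $Q(\bar y^k)\le V_k/T$, and*

$$\Psi_k\le2V_k+2A_k+\frac2{\eta_z}D_k+\frac1{\eta_y}\operatorname{dist}(\bar y^k,\mathcal Y^\star)^2.$$

*Proof.* The first claim follows from (7), $\Psi\ge0$ and (15). By convexity and (23), $Y_k(\bar y^k)\le\mathbb E_kY_k\le R_k\le V_k$. Let $y^\star$ be the projection of $\bar y^k$ onto $\mathcal Y^\star$. Lemma 2 gives

$$Y_k(y^\star)\le2V_k+\tfrac1{\eta_y}\|\bar y^k-y^\star\|^2.$$

Now use $\Psi_k\le Y_k(y^\star)+Z_k(x^\star)$ and (23). ∎

### B.2 Proof of Theorem 1

**Part (i).** Take $T=2M$. By Lemma 7, $\sum_{k=1}^NG_k\le6\Psi_0$. Hence some $k\in\{1,\dots,N\}$ has $G_k\le6\Psi_0/N$. Since $T+1\le\frac32T=3M$ and $1/\eta_z\le M$, this $k$ satisfies

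$$2V_k+2A_k+\frac2{\eta_z}D_k\le6MG_k\le\frac{36M\Psi_0}N,\qquad Q(\bar y^k)\le\frac{V_k}T\le\frac32G_k\le\frac{9\Psi_0}N.$$

The claim follows from Lemma 8 and $\Psi_N\le\Psi_k$.

**Part (ii).** The value of $\Psi_0$ is immediate from the definition. Let $\hat x$ be the minimizer of $f+g+\langle y^0,\mathsf K\cdot\rangle$, and put $\hat v=(y^0,\hat x)$ and $\hat w=(x^\star,\hat v)$. The optimality condition for $\hat x$ shows that it also minimizes $\mathcal L(\cdot,\hat v)$. Hence

$$\mathcal L(x,\hat v)\ge\mathcal L(\hat x,\hat v)=-Q(y^0)\qquad\text{for all }x\in\operatorname{dom}g.$$

Taking $x=x^\star$ and using (14) gives $D_f(x^\star;\hat x)\le Q(y^0)$. Therefore

$$\Psi(w^0;\hat w)=\frac{D_f(x^\star;\hat x)}{\eta_z}\le MQ(y^0).$$

Since $\mathcal L(x^\star,v^{k+1})\le0$, inequality (20) at $\hat w$ gives $\Psi(w^{k+1};\hat w)\le\Psi(w^k;\hat w)+Q(y^0)$. With (23), we obtain

$$Y_N(y^0)\le\Psi(w^N;\hat w)\le(N+M)Q(y^0).$$

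Let $y^\star$ attain $\Psi_N$, so that $Y_N(y^\star)\le\Psi_N$. By Lemma 2,

$$\sqrt{\Psi_0}\le\frac{\|y^0-y^\star\|}{\sqrt{2\eta_y}}\le\sqrt{Y_N(y^0)}+\sqrt{Y_N(y^\star)}\le\sqrt{(N+M)Q(y^0)}+\sqrt{\Psi_N}.$$

**Part (iii).** Put $E=r^2/(2\eta_y)$. Let $N$ be the stated upper bound, which we may assume finite, and let $\Psi_0\le E$. Then $36ME/N\le E/8$. Moreover $9E/N\le\frac12\nu_Q(r/4)(r/4)^2$, so (4) gives $\omega_Q(9E/N)\le r/4$. By part (i),

$$\Psi_N\le\frac E8+\frac{r^2}{16\eta_y}=\frac E4.$$

For the lower bound, we may assume that $N(r)$ and $\nu_Q(r)$ are finite. Take any $y^0\in\operatorname{dom}Q$ at distance $r$ from $\mathcal Y^\star$. The run in part (ii) has $\Psi_0=E$ and $\Psi_{N(r)}\le E/4$. Hence $(N(r)+M)Q(y^0)\ge E/4$. Taking the infimum over $y^0$ gives

$$(N(r)+M)\,\frac{\nu_Q(r)r^2}2\ge\frac{r^2}{8\eta_y},$$

which is the claim. ∎

### B.3 Proof of Theorem 2

Take $T=2\max\{1,1/(\mu_g\eta_x),1/(\nu\eta_y)\}$. Quadratic growth and Lemma 8 give

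$$\frac1{\eta_y}\operatorname{dist}(\bar y^k,\mathcal Y^\star)^2\le\frac{2V_k}{T\nu\eta_y}\le V_k.$$

By Lemmas 7 and 8, and since $6(T+1)\le9T$,

$$\Lambda_k\le6V_k+2A_k+\frac2{\eta_z}D_k\le\max\Big\{9T,\frac2{\eta_z}\Big\}G_k.$$

Thus $\big(1+\min\{\frac1{9T},\frac{\eta_z}2\}\big)\Lambda_{k+1}\le\Lambda_k$, which says that $\Lambda_{k+1}\le\theta\Lambda_k$. We conclude that $\Psi_k\le\Lambda_k\le\theta^k\Lambda_0\le6\theta^k\Psi_0$.

For the converse, the hypothesis implies $N(r)\le N$ for every $r>0$. Theorem 1(iii) then gives $\nu_Q(r)\ge1/(4\eta_y(N+M))$ for every $r$. ∎

### B.4 Proofs of Lemma 1 and Corollaries 1–3

**Lemma 1.** Put $L=L_f+L_g$ and $\mathcal L_0(x,y)=f(x)+g(x)+\langle y,\mathsf Kx\rangle-h^*(y)$, so that $Q(y)=\sup_x(-\mathcal L_0(x,y))$. On $\mathcal S$, the function $u\mapsto\mathcal L_0(x^\star+u,y^\star)$ is $L$-smooth and attains its minimum value $0$ at $u=0$. It is therefore at most $\frac L2\|u\|^2$. Since $\mathsf Kx^\star\in\partial h^*(y^\star)$, every $u\in\mathcal S$ satisfies

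$$-\mathcal L_0(x^\star+u,y)\ge-\tfrac L2\|u\|^2-\langle y-y^\star,\mathsf Ku\rangle+\tfrac{\mu_{h^*}}2\|y-y^\star\|^2.$$

Take $u=-\frac1L\Pi\mathsf K^*(y-y^\star)$. ∎

For the corollaries we use the following consequence of Theorem 2. Suppose that $m\ge1$ and $\min\{\mu_g\eta_x,\nu\eta_y,\eta_z\}\ge1/m$. Then $\theta\le1-1/(18m+1)$, so

$$\Psi_k\le\varepsilon\Psi_0\qquad\text{for all }k\ge(18m+1)\log(6/\varepsilon).\tag{24}$$

**Corollary 1.** We have $\tau=\big(\|\mathsf K\|^2/(\mu_g\nu)+L_f/\mu_g\big)/\Gamma^2\le1$. Apply (24) with $m=\Gamma$. ∎

**Corollary 2.** In both cases, $\|\mathsf K^*(y-y^\star)\|^2\ge\lambda\operatorname{dist}(y,\mathcal Y^\star)^2$. This is clear in the first case. In the second, $h^*=\langle b,\cdot\rangle$ with $b\perp\ker\mathsf K^*$, so $y^\star+\ker\mathsf K^*\subseteq\mathcal Y^\star$, and the inequality follows. By Lemma 1, $Q$ has quadratic growth with modulus $\nu=\lambda/(L_f+L_g)$. The stepsizes satisfy $\tau=1/4$ and

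$$\mu_g\eta_x=\frac1{\sqrt{\kappa\chi}},\qquad\nu\eta_y=\frac1{8\sqrt{\kappa\chi}},\qquad\eta_z\ge\frac{\sqrt{\kappa\chi}}{8\kappa}\ge\frac1{8\sqrt{\kappa\chi}}.$$

Apply (24) with $m=8\sqrt{\kappa\chi}$, and use $\kappa\chi\ge1$. ∎

**Corollary 3.** With $\eta_z=1$, we have

$$\tau=\Big(\frac{\|\mathsf K\|}{\Gamma'\sqrt{\mu_g\nu}}\Big)^2+\frac{L_f}{\mu_g\Gamma'}\le1.$$

Apply (24) with $m=\Gamma'$. For the last claim, take $\nu=\lambda/(L_f+L_g)$ as above. ∎

### B.5 Proof of Corollary 4

Let

$$\mathcal E_j(w)=\tfrac{\mu_g}2\|x-x^\star\|^2+\tfrac{\nu_j}2\operatorname{dist}(y,\mathcal Y^\star)^2+D_f(z;x^\star).$$

We show by induction that $\mathcal E_j\le\varepsilon_j$ at the start of stage $j$. For $j=0$, this follows from the assumption on $w^0$.

In stage $j$ we have $\tau\le1/4$ and $M=\Gamma_j$. Number the iterates of this stage from $0$. By (12),

$$\tfrac12\Gamma_j\mathcal E_j(w^k)\le\Psi_k\le\tfrac32\Gamma_j\mathcal E_j(w^k).$$

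Thus $\Psi_0\le\frac32\Gamma_j\varepsilon_j$. For $N\ge864\,\Gamma_j$ we have $9\Psi_0/N\le\varepsilon_j$, and Theorem 1(i) gives

$$\Psi_N\le\frac{\Gamma_j\varepsilon_j}{16}+\nu_j\Gamma_j\hat\omega(\varepsilon_j)^2=\frac{\Gamma_j\varepsilon_j}8.$$

Hence $\mathcal E_j(w^N)\le\varepsilon_j/4$. The assumption $\hat\omega(t/2)\ge\hat\omega(t)/2$ implies $\nu_{j+1}\le2\nu_j$. So $\mathcal E_{j+1}(w^N)\le2\mathcal E_j(w^N)\le\varepsilon_{j+1}$, which completes the induction.

The accuracy bounds follow from $\mathcal E_J\le\varepsilon_J$. The iteration count is $\sum_{j<J}\lceil864\,\Gamma_j\rceil$. ∎

### B.6 Proof of Proposition 1

We use Nesterov's chain construction. The power regularizer is reduced to a quadratic one as in Carmon and Duchi (2018).

Put $r=3\delta$, $\gamma'=2^{q-2}\gamma$ and $\alpha=q\gamma'r^{q-2}$, so that $n^2\le\sigma^2/(8\mu_g\alpha)$. With $d_y=n$ and $d_x=n-1$, let

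$$g=\tfrac{\mu_g}2\|\cdot\|^2,\qquad(\mathsf K^*y)_i=\tfrac\sigma2(y_i-y_{i+1}),\qquad h^*(y)=\gamma'\|y\|^q-\beta y_1.$$

Then $\|\mathsf K\|\le\sigma$ and, up to a constant, $Q(y)=\frac1{2\mu_g}\|\mathsf K^*y\|^2+h^*(y)$. Choose $\beta>0$ so that the solution $y^\star$ of

$$\big(\tfrac1{\mu_g}\mathsf K\mathsf K^*+\alpha\mathsf I\big)y^\star=(\beta,0,\dots,0)\tag{25}$$

has norm $r$. Then $\nabla Q(y^\star)=0$, and (3) holds with $x^\star=-\mathsf K^*y^\star/\mu_g$. The Bregman divergence of $\|\cdot\|^q$ between $y$ and $y'$ is at least $2^{2-q}\|y-y'\|^q$ (Nesterov, 2008, Lemma 4). Hence $Q(y)-Q(y^\star)\ge\gamma\|y-y^\star\|^q$.

Summing rows $i+1,\dots,n$ of (25) gives

$$\frac{\sigma^2}{4\mu_g}(y_i^\star-y_{i+1}^\star)=\alpha\sum_{j>i}y_j^\star.$$

The right-hand side is at most $\alpha\sqrt n\,r$ in absolute value. Any two coordinates of $y^\star$ therefore differ by at most $4\mu_g\alpha n^{3/2}r/\sigma^2\le r/(2\sqrt n)$. Some coordinate has absolute value at least $r/\sqrt n$, so all have absolute value at least $r/(2\sqrt n)$.

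The operator $\operatorname{prox}_{\eta g}$ is a scaling, and $\operatorname{prox}_{\eta h^*}(y)$ is a multiple of $y+(\eta\beta,0,\dots,0)$. A product with $\mathsf K^*$ does not increase the largest index in the support, and a product with $\mathsf K$ increases it by at most one. After $m$ products with $\mathsf K$, every dual vector is thus supported on the first $m+1$ coordinates. If $m+1\le n/2$, its distance to $y^\star$ is at least

$$\sqrt{\frac n2}\cdot\frac r{2\sqrt n}=\frac{3\delta}{\sqrt8}>\delta.\qquad∎$$

## C Additional Proofs of Section 5

Let $\mu_{h^*}>0$, so that $y^\star$ is unique. For $x^\star,\tilde x^\star\in\mathcal X^\star$, (14) gives

$$0\le\mathcal L(\tilde x^\star,(y^\star,x^\star))\le-D_f(\tilde x^\star;x^\star).$$

Thus $D_f(\tilde x^\star;x^\star)=0$. By (10) and (9), $\nabla f(x^\star)$ and $D_f(\cdot\,;x^\star)$ are the same for all $x^\star\in\mathcal X^\star$. We may therefore fix $v^\star=(y^\star,x^\star)$, with the point $x^\star$ used in $E_0$, and write

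$$\Psi_k=\min_{x\in\mathcal X^\star}\Psi(w^k;(x,v^\star)),\qquad B_k=B(v^k,v^\star).$$

### C.1 Descent Lemma

Fix $T\ge4M'$, so that

$$\tfrac{\mu_{h^*}}2\|y-y'\|^2+D_f(z;z')\ge\tfrac4TB(v,v').\tag{26}$$

We apply Lemma 5 with $\xi=v\in\mathcal V$, $\zeta=x\in\operatorname{dom}g$ and

$$\ell(v,x)=-\mathcal L(x,v),\quad\psi_k(v,x)=\Psi(w^k;(x,v)),\quad e_k=0,\quad\xi^\star=v^\star,\quad\zeta^\circ=x^\star.$$

Since $\psi_k(v,x^k)=B(v^k,v)$, hypotheses (H1) and (H2) follow from Lemma 6 and (26). Also $\ell(v^\star,\cdot)\le0$ by (14). From now on, $\mathbb E_k$, $H_k$, $V_k$, $R_k$ and $U_k$ refer to this choice, and $\bar x^k=\mathbb E_k[x]$.

**Lemma 9.** *Define $\Lambda'_k=2V_k+U_k+2\Psi_k-\frac{R_k-B_k}{T+1}$. Then $\Lambda'_0\le17E_0$ and, for every $k\ge0$,*

$$2\Psi_k\le\Lambda'_k\le3V_k+2\Psi_k+B_k,\qquad\Lambda'_{k+1}+\frac{V_{k+1}+B_{k+1}}{T+1}\le\Lambda'_k,\tag{27}$$

$$P(\bar x^k)\le\frac{V_k}T,\qquad\Psi_k\le2V_k+\frac1{\eta_x}\operatorname{dist}(\bar x^k,\mathcal X^\star)^2.\tag{28}$$

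*Proof.* By (9), (10) and Young's inequality,

$$D_f(z^0;z)\le2D_f(x^\star;z)+L_f\|z^0-x^\star\|^2.$$

Together with $\|y^0-y\|^2\le2\|y-y^\star\|^2+2\|y^0-y^\star\|^2$, this gives

$$A(x^0,x^\star)+B(v^0,v)\le2B(v^\star,v)+2E_0.$$

By (12), (14) and (26),

$$H_0(v)\le2A(x^0,x^\star)+2B(v^0,v)-4B(v^\star,v)\le4E_0.$$

So $V_0\le4E_0$, and Lemma 5 applies. The first part of (27) follows from $0\le R_k\le V_k$. Since $\Psi_0\le2E_0$ and $B_0\le E_0$, it gives $\Lambda'_0\le17E_0$.

Let $C_k(x,v)=\frac1{2\eta_x}\|x^k-x+\eta_x(p(v^k)-p(v))\|^2$. Completing the square and using (11) shows that

$$C_k(x,v)\le\Psi(w^k;(x,v))\le C_k(x,v)+B(v^k,v).$$

By (11) again, $C_k(x,v^\star)\le2C_k(x,v^{k+1})+2B_{k+1}$. Averaging over $x$ gives

$$R_k\le2\mathbb E_k\psi_k(v^{k+1},\cdot)+2B_{k+1}+B_k.$$

Insert this into (16). Then apply (17) and (21) at the point of $\mathcal X^\star$ that attains $\Psi_k$, using (14) and (26). We obtain, in this order,

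$$\begin{aligned}
2V_{k+1}&\le2V_k-\frac{R_k-B_k}{T+1}+\frac2TB_{k+1},\\
\Big(1+\frac1T\Big)U_{k+1}+\Psi_{k+1}+\frac1TB_{k+1}&\le U_k+\Psi_k,\\
\Psi_{k+1}+\frac4TB_{k+1}&\le\Psi_k.
\end{aligned}$$

Their sum is

$$\Lambda'_{k+1}+\frac{R_{k+1}-B_{k+1}}{T+1}+\frac{U_{k+1}+3B_{k+1}}T\le\Lambda'_k,$$

which implies the second part of (27).

The first part of (28) follows from $\Psi\ge0$ and (15). By convexity, $\Psi(w^k;(\bar x^k,v^\star))\le R_k\le V_k$. The second part of (28) then follows from (13), applied to $\bar x^k$ and its projection onto $\mathcal X^\star$. ∎

### C.2 Proof of Theorem 3

**Part (i).** Take $T=4M'$, so that $T+1\le\frac54T=5M'$. By (27), some $k\in\{1,\dots,N\}$ has $V_k\le17(T+1)E_0/N$. For this $k$, we have $2V_k\le170M'E_0/N$ and $P(\bar x^k)\le22E_0/N$. Apply (28) and $\Psi_N\le\Psi_k$.

**Part (ii).** The value of $\Psi_0$ is immediate from the definition. We have $\mathcal L(x^{k+1},v^\star)\ge0$ and $\mathcal L(x^0,v^{k+1})\le P(x^0)$. Summing (20) at $w=w^0=(x^0,v^\star)$ therefore gives $\Psi(w^N;(x^0,v^\star))\le NP(x^0)$. Let $\tilde x^\star\in\mathcal X^\star$ attain $\Psi_N$. Lemma 2, applied to $\Psi(w^N;(\cdot,v^\star))$, gives

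$$\sqrt{\Psi_0}\le\frac{\|x^0-\tilde x^\star\|}{\sqrt{2\eta_x}}\le\sqrt{NP(x^0)}+\sqrt{\Psi_N}.$$

**Part (iii).** Let $m=\max\{M',1/(\mu\eta_x)\}$ and $T=4m$. Quadratic growth and (28) give

$$\Psi_k\le2V_k+\frac{2V_k}{T\mu\eta_x}\le\frac52V_k.$$

By (27), $\Lambda'_k\le8(V_k+B_k)$. Since $8(T+1)\le40m$, it follows that $\big(1+\frac1{40m}\big)\Lambda'_{k+1}\le\Lambda'_k$. Hence

$$\Psi_k\le\tfrac12\Lambda'_k\le\tfrac{17}2\theta^kE_0\le9\,\theta^kE_0.\qquad∎$$
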